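# The Value of Approximate Physical Laws in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed learning assumes that the regression function nearly solves a differential equation, and expects this to save data. Minimax rates are known for certain linear equations. For nonlinear equations of general type, it has been open when the saving begins and how large it is. We answer both questions for every smooth scalar equation, without ellipticity, hyperbolicity or boundary conditions. Consider a function of smoothness $s$ in dimension $d$ that solves an equation of order $m$ up to a residual $b\,n^{-(s-m)/(2s+d)}$. In the *critical regime* (fixed $b$), the minimax risk is $(\Pi(b)+o(1))\,n^{-2s/(2s+d)}$, where $\Pi(b)$ is given by water-filling over Gaussian channels. This yields the exact factor of samples saved and, for unforced equations, a closed-form *critical bias* at which the saving starts. In the *subcritical regime* ($b\to0$), every nondegenerate equation improves the rate. Finally, the constant $\Pi(b)$ is attained by one explicit estimator that is told neither the equation nor its residual.

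## 1 Introduction

Physics-informed methods fit noisy observations while penalizing the residual of a differential equation (Raissi et al., 2019; Doumèche et al., 2024a). The equations used in practice are often nonlinear, and they are rarely exact. Before collecting data, one would like to know how accurate such a law must be to reduce the sample size, and what reduction to expect.

The difficulty is that the approximate solutions of a nonlinear equation do not form an ellipsoid, or even a convex set. Kernel eigenvalue calculations are therefore unavailable. Stability estimates may also be unavailable, since the equation can change type within the domain and no boundary data are given.

Doumèche et al. (2024b) posed the problem of measuring how a differential operator affects learning. Doumèche (2026) proved that no linear law improves the Sobolev rate when its residual exceeds a threshold, and gave matching upper bounds for elliptic and hyperbolic operators with constant coefficients. Brogat-Motte et al. (2026), working in a related observation model, list nonlinear operators and misspecified constraints as open questions.

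We ask for regression a question that Shufaro, Benor and Mannor (2026) studied for bandits. They value a mechanistic model by the uncertainty it leaves, relate that uncertainty to the model's bias through a Gaussian channel, and solve for the critical bias at a target saving. Gaussian channels also appear here: we use one for each position and frequency, and let the bias limit the power sent through them. The bandit certificate is a necessary condition. The one obtained here is both necessary and sufficient. Burgers' equation is our running example.

### 1.1 Contributions

**Matched risk bounds.** We define the *residual risk* of a law. Theorems 1 and 2 show that it equals the normalized minimax risk, up to polynomially small perturbations. Corollary 1 gives the exact asymptotic constant.

**Critical bias.** Theorem 3 determines the bias below which a law saves a positive fraction of the sample. The law enters only through a weighted mean square of its symbol.

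**Adaptation.** The estimator of Theorem 2 does not use the law. At the critical scale, the whole minimax gain is therefore available without knowing which law holds.

**Subcritical regime.** A nondegenerate law improves the rate if and only if its residual is $o(n^{-(s-m)/(2s+d)})$ (Proposition 2).

**Paper organization.** Section 2 defines the model and the residual risk. Sections 3 and 4 treat the two regimes, and Section 5 works out two nonlinear effects. All proofs are in the appendices.

## 2 Setting

### 2.1 Regression under an approximate law

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We observe $n$ independent pairs
$$Y_i=f(X_i)+\sigma\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1),\quad\sigma>0.$$
The $X_i$ are independent of the noise and have a known density $\rho$ that is Lipschitz and positive on $\overline\Omega$.

We write $\|\cdot\|$ for the $L^2$ norm, $\nabla^jf$ for the tensor of derivatives of order $j$, and $J^jf$ for the list of derivatives of order at most $j$. The Sobolev norm is $\|f\|_s^2=\sum_{j\le s}\|\nabla^jf\|^2$.

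**Assumption 1 (Smooth law).** For integers $m\ge1$ and $0\le k\le m$,
$$F[f]=a(x,J^kf)+\sum_{k<|\alpha|\le m}a_\alpha(x,J^kf)\,\partial^\alpha f,$$
where $a$ and $a_\alpha$ are real $C^\infty$ functions on Euclidean space. The smoothness $s$ is an integer with $s>\max\{m,\,k+d/2\}$.

This assumption holds throughout. Taking $k=m$ allows every smooth equation of order $m$. Linear equations have $k=0$.

**Definition 1 (Normalized minimax risk).** Put $R=n^{1/(2s+d)}$. For a radius $L>0$ and a *bias* $b\ge0$, let
$$\mathcal F_n(L,b)=\{f:\ \|f\|_s\le L,\ \|F[f]\|\le bR^{m-s}\},$$
$$\mathcal M_n(L,b)=R^{2s}\inf_{\hat f}\sup_{f\in\mathcal F_n(L,b)}\mathbb E\|\hat f-f\|^2.$$

A supremum over the empty set is zero. We denote the set of exact solutions by $\mathcal E_L=\{u:\|u\|_s\le L,\ F[u]=0\}$.

### 2.2 Sensitivity of the law

Let $c^u_\alpha(x)$ be the partial derivative of the expression $F$ with respect to its argument $\partial^\alpha f$, evaluated at $u$. The leading part of the linearized law and its symbol are
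$$P_u=\sum_{|\alpha|=m}c_\alpha^u(x)\partial^\alpha,\qquad p_u(x,\xi)=\sum_{|\alpha|=m}c_\alpha^u(x)(i\xi)^\alpha.$$
These coefficients are smooth functions of $(x,J^ku(x))$. The number $|p_u(x,\xi)|$ measures how strongly the residual responds to an oscillation of frequency $\xi$ added to $u$ near $x$.

**Running Example 1 (Burgers' equation).** Let $F[f]=\partial_1f+f\,\partial_2f$ on the unit square, with uniform design and $s=2$. Then $d=2$, $m=1$, $k=0$ and $p_u=i(\xi_1+u(x)\xi_2)$.

### 2.3 Residual risk

Give $\Omega\times\mathbb R^d$ the measure $d\nu=(2\pi)^{-d}dx\,d\xi$. To each point attach a Gaussian channel with noise variance $N(x)=\sigma^2/\rho(x)$. A Gaussian input of variance $v$ is recovered with mean squared error
$$\psi(v)=\frac{vN}{v+N}.$$

**Definition 2 (Residual risk).** For a symbol $p$ and budgets $A,B\ge0$, let
$$\Psi_p(A,B)=\sup\Big\{\int\psi(v)\,d\nu:\ v(x,\xi)\ge0,\ \int|\xi|^{2s}v\,d\nu\le A,\ \int|p|^2v\,d\nu\le B\Big\}.$$
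The residual risk of the law is
$$W_n(L,b)=\sup_{u\in\mathcal F_n(L,b)}\Psi_{p_u}\big(L^2-\|u\|_s^2,\ b^2-R^{2(s-m)}\|F[u]\|^2\big).$$

The background $u$ selects the symbol and uses part of each budget. What remains is spread over the channels.

**Proposition 1 (Residual risk bounds).**

1. $\Psi_p$ is nondecreasing in each argument, and $\Psi_p(tA,tB)\ge t\Psi_p(A,B)$ for $t\in[0,1]$.
2. For $t,\tau\in(0,\infty]$,
$$\Psi_p(A,B)\le\|N\|_\infty\,\nu\{|\xi|\le t,\ |p|\le\tau\}+At^{-2s}+B\tau^{-2}.\tag{1}$$
3. For $A,B>0$,
$$\Psi_p(A,B)=\min_{\lambda,\mu\ge0}\Big\{\lambda A+\mu B+\int N\Big(1-\sqrt{\lambda|\xi|^{2s}+\mu|p|^2}\Big)_+^2d\nu\Big\}.$$

The proof is in Appendix B. By part 3, evaluating $\Psi_p$ is a convex problem in two variables.

## 3 Critical Regime

### 3.1 Lower and upper bounds

Fix $L_0>0$ and set
$$\gamma=\frac1{16(s+1)(2s+d)},\qquad\eta=C_0n^{-\gamma}.$$
There are constants $C_0,n_0$, depending only on $(\Omega,\rho,\sigma,s,F,L_0)$, such that the next two theorems hold for all $n\ge n_0$, $L\le L_0$ and $b\ge0$.

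**Theorem 1 (Lower bound).**
$$\mathcal M_n(L+\eta,\,b+\eta)\ \ge\ W_n(L,b)-\eta.$$

The proof turns a power allocation $v$ into a Gaussian field around $u$. With overwhelming probability, this field obeys both the smoothness constraint and the nonlinear law.

**Theorem 2 (Adaptive upper bound).** There is an explicit estimator $\hat f$, depending only on the data and on $(\Omega,\rho,s)$, such that
$$R^{2s}\sup_{f\in\mathcal F_n(L,b)}\mathbb E\|\hat f-f\|^2\ \le\ W_n(L+\eta,\,b+\eta)+\eta.$$

The estimator computes local Fourier coefficients, groups them into cells, and learns one weight per cell from held-out data. Combining the two theorems gives the exact constant. All three proofs are in Appendix C.

**Corollary 1 (Exact constant).** For every $L,b>0$,
$$\lim_{n\to\infty}\mathcal M_n(L,b)=\Pi(b):=\sup_{u\in\mathcal E_L}\Psi_{p_u}\big(L^2-\|u\|_s^2,\ b^2\big).\tag{2}$$
The estimator of Theorem 2 attains this limit for every law, radius and bias.

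The empty law $F\equiv0$ gives Pinsker's constant $\Pi_\infty$ for the Sobolev ball. Let $n'$ be the sample size needed on the whole ball to match the minimax risk that $n$ samples achieve on $\mathcal F_n(L,b)$. If $\Pi(b)>0$, then (2) gives the saving factor
$$\frac{n'}n\ \longrightarrow\ S(b)=\Big(\frac{\Pi_\infty}{\Pi(b)}\Big)^{(2s+d)/(2s)}.\tag{3}$$

### 3.2 Critical bias

By Proposition 1(1), $S$ is continuous and nonincreasing. Inverting it gives a necessary and sufficient bound on the bias for any target saving. We now compute the point where the saving begins.

Define $\omega$ and $r$ by
$$\omega=\frac{|\mathbb S^{d-1}|}{(2\pi)^d}\int_\Omega N\,dx,\qquad r^{2s+d}=\frac{(s+d)(2s+d)L^2}{s\,\omega}.$$
Let $p_0$ be the symbol at $u=0$. Let $\bar p^{\,2}$ be the mean of $|p_0(x,\xi)|^2$ when $\xi$ is uniform on the unit sphere and $x$ has density proportional to $1/\rho$.

**Theorem 3 (Critical bias).** Suppose $F[0]=0$. Define
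$$b^{\rm crit}=\bar p\,L\,r^{m-s}\sqrt{\frac{(s+d)(2s+d)}{(2m+d-s)(2m+d)}}\qquad\text{if }s<2m+d.\tag{4}$$
If $s\ge2m+d$, set $b^{\rm crit}=\infty$ when $\bar p>0$, and $b^{\rm crit}=0$ otherwise. Then, for $b>0$,
$$S(b)>1\ \text{ if }b<b^{\rm crit},\qquad S(b)=1\ \text{ if }b\ge b^{\rm crit}.$$

The proof is in Appendix C.4. The weight $1/\rho$ shows that a law counts most where observations are scarce.

**Running Example 2 (Critical bias for Burgers' equation).** Here $\bar p^{\,2}=1/2$ and $r^6=24\pi L^2/\sigma^2$, so $b^{\rm crit}=\sqrt{3/2}\,L/r$. For $L=\sigma=1$, the saving begins when the residual falls below approximately $0.596\,n^{-1/6}$.

## 4 Accurate laws in the subcritical regime

The error terms in Theorems 1 and 2 are polynomially small, so the theorems remain informative as $b\to0$. Define
$$\theta_-=\frac{2s}{s+m(2s+d-1)},\qquad\theta_+=\frac{2d}{2m+d}.$$

**Proposition 2 (Threshold for a faster rate).** Suppose that some exact solution has $\|u\|_s<L$. Suppose also that the law is *nondegenerate*: $p_u(x,\cdot)$ is a nonzero polynomial for all $u\in\mathcal E_L$ and $x\in\overline\Omega$. Then, for large $n$ and $n^{-\gamma/2}\le b\le1$,
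$$c\,b^{\theta_+}\le\mathcal M_n(L,b)\le C\,b^{\theta_-}.\tag{5}$$
In particular, $\mathcal M_n(L,b_n)\to0$ if and only if $b_n\to0$. Both exponents occur:

1. If $p_u(x,\xi)\ne0$ for all $u\in\mathcal E_L$, $x\in\overline\Omega$ and $\xi\ne0$, then $\mathcal M_n\asymp b^{\theta_+}$.
2. If some exact solution with $\|u\|_s<L$ has $|p_u|=|\xi_1|^m$, then $\mathcal M_n\asymp b^{\theta_-}$.

Thus a residual polynomially below the threshold always gives a polynomially faster rate. When the zero background is least favorable, the exact constant also persists.

**Proposition 3 (Exact constant below the threshold).** Suppose $F[0]=0$ and $\Psi_{p_u}\le\Psi_{p_0}$ for all $u$. The latter holds, for example, when the leading coefficients do not depend on $u$. Then, uniformly over $b\ge n^{-\gamma/2}$,
$$\mathcal M_n(L,b)=(1+o(1))\,\Psi_{p_0}(L^2,b^2),$$
and the estimator of Theorem 2 attains this value.

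Both propositions are proved in Appendix D.

**Running Example 3 (Rate for Burgers' equation).** We have $|p_u(x,\xi)|\ge|\xi\cdot e(x)|$, where $e(x)$ is the unit vector along $(1,u(x))$. Rotating $\xi$ separately at each $x$ preserves $\nu$ and $|\xi|$, so $\Psi_{p_u}\le\Psi_{p_0}$ and Proposition 3 applies. By Proposition 2(2), the minimax risk at residual $\delta=bn^{-1/6}$ has order $(\delta/n)^{4/7}$ in the range of (5).

## 5 Application

### 5.1 A law of mixed type

Let $F[f]=\partial_1^2f+(1-f)\partial_2^2f$ on the unit square, with $s=3$. Its symbol is $-\xi_1^2-(1-u)\xi_2^2$, so the law is nondegenerate.

If $L$ is small enough that $\|u\|_\infty<1$ on the Sobolev ball, Proposition 2(1) applies. If $L>1$, the exact solution $u\equiv1$ satisfies the condition of Proposition 2(2). For $0<b\le1$ we obtain:

| Radius | $\Pi(b)$ | Saving $S(b)$ |
|---|---|---|
| $L$ small | $\asymp b^{2/3}$ | $\asymp b^{-8/9}$ |
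| $L>1$ | $\asymp b^{6/17}$ | $\asymp b^{-8/17}$ |

For a nonlinear law, the radius of the class can therefore change the exponent of the saving.

### 5.2 A degenerate law

Let $F[f]=\det\nabla^2f$ with $d=2$ and $s\ge4$. Then $p_0\equiv0$, and Theorem 3 gives $S(b)=1$ for every $b>0$. The nondegeneracy assumption in Proposition 2 cannot be dropped.

## 6 Related Work

**Mechanistic priors.** Shufaro et al. (2026) value a biased model through a Gaussian channel and derive a critical bias. We use their notion of a critical bias, but our proofs do not rely on their theorems.

**Physics-informed regression.** Doumèche et al. (2024a,b) formulate learning under a linear law as kernel regression. The closest work is Doumèche (2026), described in the introduction. For its constant-coefficient operators it also covers exact laws, which our sharp results do not. Minimax rates under an approximate law are further studied in arXiv:2612.37278. We know of no earlier threshold, exact constant or adaptive estimator for nonlinear laws of arbitrary type.

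**Exact constants and adaptation.** Water-filling over a single ellipsoid is due to Pinsker (1980), with regression versions by Nussbaum (1985) and Efromovich (1996). Blockwise shrinkage goes back to Efromovich and Pinsker (1984), and aggregation by projection to Nemirovski (2000). Allard and Bölcskei (2026) study the minimax risk of ellipsoids defined by hypoelliptic pseudodifferential operators.

**Phase-space methods.** We use a standard wave-packet transform (Córdoba and Fefferman, 1978). Our two bounds parallel the coherent-state inequalities of Berezin (1972) and Lieb (1973). Lemma 3 is an elementary form of the paralinearization idea of Bony (1981), arranged to preserve both budgets.

## 7 Discussion

At the critical scale, an approximate law acts as a power constraint on a family of Gaussian channels. This determines when the law starts to save samples and gives the exact saving. An estimator that learns the power allocation achieves the same minimax constant, so at this scale there is no need to risk committing to a wrong equation.

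**Limitations.** The exponent $\gamma$ is small and has not been optimized. For $b$ far below $n^{-\gamma/2}$, including $b=0$, we prove a polynomial improvement for nondegenerate laws but do not determine its exponent. Knowing the law may matter in that range. Our results are asymptotic and concern scalar functions with known design density. For a general nonlinear law, (2) requires an optimization over exact solutions, although (4) does not.

## Appendix A. Notation and conventions

Constants $c,C$ do not depend on $n$, $b$ or $f$, and $n$ is taken large. In Appendices B, C.1 and C.2 they are uniform over $L\le L_0$. We use the scales
$$K=n^\gamma,\qquad\ell=R^{-1/2},\qquad\Lambda=R/K^2,\qquad\epsilon_j=R^{j-s}/K^2.$$
Since $K^{2s+2}=R^{1/8}$, for $0\le j\le s$ we have
$$\max\{\ell^{1/4},\,(\ell\Lambda)^{-1},\,\Lambda^{-1/4},\,KR^{-1/4}\}\le R^{-1/8},\qquad R^{-1/8}\Lambda^{j-s}\le\epsilon_j.\tag{6}$$

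We call $w$ *small* if $\|w\|_t\le C\Lambda^{t-s}$ for $t=0$ and $t=s$. By interpolation, the same then holds for all real $t\in[0,s]$. The notation $g=h+O(\epsilon)$ means $\|g-h\|\le C\epsilon$.

We use the following standard facts.

- $\Omega$ has a Sobolev extension operator. For small $t$, the $t$-neighborhood of $\partial\Omega$ has volume $O(t)$, and $|\Omega\cap B(y,t)|\ge ct^d$ for $y\in\Omega$.
- Since $s-k-d/2\ge1/2$, we have $H^s\subset C^{k,1/4}$ and $H^{s-1/4}\subset C^k$.
- $\|gh\|\le C\|g\|_{t_1}\|h\|_{t_2}$ if $t_1,t_2\ge0$ and $t_1+t_2>d/2$.
- (Gaussian concentration.) Let $\Gamma$ be a centered Gaussian element of a Hilbert space with $\mathbb E\langle\Gamma,e\rangle^2\le\varsigma^2\|e\|^2$. For fixed $g$,
$$\mathbb P\big(\|g+\Gamma\|>(\|g\|^2+\mathbb E\|\Gamma\|^2)^{1/2}+t\big)\le e^{-t^2/(2\varsigma^2)}.\tag{7}$$

**Unnormalized residual risk.** Call a pair $(u,v)$ *$(L,b)$-feasible* if $v\ge0$ and
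$$\|u\|_s^2+\int|\xi|^{2s}v\,d\nu\le L^2,\qquad\|F[u]\|^2+\int|p_u|^2v\,d\nu\le b^2R^{2(m-s)}.$$
Put
$$I_n(v)=\int\frac{v\,N/n}{v+N/n}\,d\nu.$$
The substitution $v(x,\xi)=n^{-1}v'(x,\xi/R)$ shows that $W_n(L,b)=R^{2s}\sup I_n(v)$, where the supremum is over feasible pairs. Splitting the integral at $|\xi|=R$ shows that every feasible pair has $I_n(v)\le CR^{-2s}$.

## Appendix B. Additional details for Section 2

### B.1 Proof of Proposition 1

Monotonicity is immediate. Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(tv)\ge t\psi(v)$, which proves part 1.

For part 2, use $\psi(v)\le N$ on the displayed set. Outside it, use $\psi(v)\le v\le(|\xi|^{2s}t^{-2s}+|p|^2\tau^{-2})v$.

For part 3, the program is concave and has finite value by (1). The point $v=0$ is strictly feasible, so Lagrange duality holds with an attained minimum. The Lagrangian is maximized pointwise, using
$$\sup_{v\ge0}\{\psi(v)-tv\}=N(1-\sqrt t)_+^2.$$
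For $t>0$ the unique maximizer is $v=N(t^{-1/2}-1)_+$. Truncating it and applying monotone convergence justifies the pointwise maximization. ∎

### B.2 Linearization

**Lemma 1.** If $\|u\|_s\le C$ and $w$ is small, then
$$F[u+w]=F[u]+P_uw+O(\epsilon_m),\qquad|p_{u+w}-p_u|\le CR^{-1/8}|\xi|^m.$$

*Proof.* We have $\|w\|_{C^k}\le C\|w\|_{s-1/4}\le C\Lambda^{-1/4}$, which gives the second claim. Taylor's formula gives, pointwise,
$$|F[u+w]-F[u]-P_uw|\le C\big(|J^{m-1}w|+|J^kw||J^mw|+\mathbf 1_{k<m}|J^kw||J^mu|\big).$$
The first two terms have norm at most $C\Lambda^{m-s-1/4}$. For the third, apply the product estimate with $t_1=m-k-1/4$ and $t_2=s-m$. It gives $C\|w\|_{m-1/4}\|u\|_s\le C\Lambda^{m-s-1/4}$. Conclude by (6). ∎

### B.3 Wave packets

Fix a real $\phi\in C_c^\infty(B(0,1))$ with $\|\phi\|=1$, and put $\phi_x(y)=\ell^{-d/2}\phi((y-x)/\ell)$. Let $U$ be the union of those cubes of the grid $\ell\mathbb Z^d$ whose $\ell$-neighborhoods lie in $\Omega$. Define $T:L^2(\Omega)\to L^2(U\times\mathbb R^d,\nu)$ and its adjoint by
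$$Tg(x,\xi)=\int g(y)\phi_x(y)e^{-i\xi\cdot y}dy,\qquad T^*\zeta(y)=\int\zeta(x,\xi)\phi_x(y)e^{i\xi\cdot y}d\nu.$$
By Plancherel's theorem, $T^*T$ is multiplication by $\chi(y)=\int_U\phi_x(y)^2dx\in[0,1]$. Hence $T$ and $T^*$ are contractions. Moreover, $\chi=1$ at distance at least $C\ell$ from $\partial\Omega$.

Let $\mathcal W_1,\mathcal W_2$ be independent real white noises on $(U\times\mathbb R^d,\nu)$. For bounded $\zeta$ with bounded support, define the smooth real Gaussian field
$$\Gamma[\zeta](y)=\operatorname{Re}\int\zeta(x,\xi)\phi_x(y)e^{i\xi\cdot y}(d\mathcal W_1+i\,d\mathcal W_2).$$
For real $e\in L^2(\Omega)$,
$$\mathbb E\|\Gamma[\zeta]\|^2=\|\zeta\|^2,\qquad\mathbb E\langle\Gamma[\zeta],e\rangle^2=\|\zeta\,Te\|^2.\tag{8}$$

**Lemma 2.** Let $Q=\sum_{|\alpha|=j}q_\alpha(x)\partial^\alpha$, with $0\le j\le s$ and real coefficients bounded in $C^{0,1/4}$. Let $q=\sum q_\alpha(x)(i\xi)^\alpha$. Suppose that $w$ is small, and that $\zeta$ is supported in $\{|\xi|\ge\Lambda\}$ with $\||\xi|^s\zeta\|\le C$. Then:

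(a) $TQw=qTw+O(\epsilon_j)$.

(b) $QT^*\zeta=T^*(q\zeta)+O(\epsilon_j)$. In particular, $T^*\zeta$ is small.

(c) If $\zeta$ is bounded with bounded support, then $\mathbb E\|Q\Gamma[\zeta]-\Gamma[q\zeta]\|^2\le C\epsilon_j^2$.

We apply the lemma to $Q=P_u$, and componentwise to $Q=\nabla^j$, for which $|q|=|\xi|^j$.

*Proof.* Suppose $\phi_x(y)$ is replaced by a real window bounded by $M\ell^{-d/2}\mathbf 1_{|x-y|<\ell}$. By Plancherel's theorem, the resulting $T$ and $T^*$ have norm at most $CM$. The resulting field satisfies $\mathbb E\|\Gamma[\zeta]\|^2\le CM^2\|\zeta\|^2$.

The function $qTw(x,\cdot)$ is the Fourier transform of $\sum q_\alpha(x)\partial^\alpha(\phi_xw)$. By Leibniz's rule, $TQw-qTw$ is a finite sum of terms of two kinds:

- A derivative of $w$ of order $j$, transformed with the window $(q_\alpha(y)-q_\alpha(x))\phi_x(y)$. Here $M=C\ell^{1/4}$.
- A derivative of $w$ of order $j-l$, with $1\le l\le j$, transformed with a bounded coefficient times an $l$-th derivative of $\phi_x$. Here $M=C\ell^{-l}$.

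The total norm is at most $C\Lambda^{j-s}(\ell^{1/4}+(\ell\Lambda)^{-1})\le C\epsilon_j$. This proves (a).

For (b) and (c), apply $Q$ to $\phi_x(y)e^{i\xi\cdot y}$ under the integral. In (b), do this first for bounded support and then pass to the limit. The same two kinds of window appear, now acting on $\zeta$ times monomials in $\xi$ of degree $j$ or $j-l$. Since $\||\xi|^{j-l}\zeta\|\le C\Lambda^{j-l-s}$, the same bound follows. Taking $Q=\nabla^j$ gives $\|\nabla^jT^*\zeta\|\le C\Lambda^{j-s}$, so $T^*\zeta$ is small. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 1

Fix an $(L,b)$-feasible pair $(u,v)$.

**Step 1: truncation.** Replace $v$ by
$$\min\{v,KN/n\}\,\mathbf 1\{x\in U,\ R/K\le|\xi|\le RK\}.$$
This preserves feasibility. Removing low frequencies lowers $I_n$ by at most $C(R/K)^d/n$. Removing high frequencies costs at most $L^2(RK)^{-2s}$, and then removing $x\notin U$ costs at most $C\ell(RK)^d/n$. The cap retains at least a fraction $K/(K+1)$ of the integrand. The total loss is $O(R^{-2s}/K)$.

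**Step 2: a prior that obeys the law.** Let $w=\Gamma[\sqrt v]$ and $f=u+w$. For $Q$ as in Lemma 2,
$$\sup|q|\sqrt v\le C(RK)^j\sqrt{K/n}\le C\epsilon_j.$$
Hence (8) and Lemma 2(c) give
$$(\mathbb E\|Qw\|^2)^{1/2}\le\|q\sqrt v\|+C\epsilon_j,\qquad\mathbb E\langle Qw,e\rangle^2\le C\epsilon_j^2\|e\|^2.$$
By (7), for any fixed $g$, with probability at least $1-e^{-cK^2}$,
$$\|g+Qw\|\le(\|g\|^2+\|q\sqrt v\|^2)^{1/2}+CK\epsilon_j.$$

Apply this with $(g,Q)=(0,\nabla^j)$ for $0\le j\le s$, with $(\nabla^su,\nabla^s)$, and with $(F[u],P_u)$. Let $E$ be the intersection of these events. On $E$ the function $w$ is small, so $\|w\|_{s-1}\le C/\Lambda$. Feasibility and Lemma 1 now give
$$\|f\|_s\le L+C/K,\qquad\|F[f]\|\le(b+C/K)R^{m-s}.$$
Thus $f\in\mathcal F_n(L+\eta,b+\eta)$ on $E$, and $\mathbb P(E^c)\le Ce^{-cK^2}$.

**Step 3: the Bayes risk.** Fix a real $e\in L^2(\Omega)$. Given the design $X$, the posterior mean of $\langle w,e\rangle$ has the form $\sum_iz_i(X)(Y_i-u(X_i))$. Its mean squared error, which is finite, equals
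$$\mathbb E\Big(\langle w,e\rangle-\sum_iz_iw(X_i)\Big)^2+\sigma^2\sum_i\mathbb Ez_i^2.$$
Put $h(y)=\rho(y)\sum_i\mathbb E[z_i\mid X_i=y]$. Then $\mathbb E[\sum_iz_iw(X_i)\mid w]=\langle w,h\rangle$, and $\int h^2/\rho\le n\sum_i\mathbb Ez_i^2$. By Jensen's inequality, the error is at least
$$\mathbb E\langle w,e-h\rangle^2+\frac1n\int_\Omega Nh^2.$$

Since $N$ is Lipschitz and positive, Plancherel's theorem gives $\int N|Th|^2d\nu\le(1+C\ell)\int_\Omega Nh^2$. Using (8) and then minimizing pointwise over $Th$, the error is at least
$$(1-C\ell)\int\Big(v|Te-Th|^2+\frac Nn|Th|^2\Big)d\nu\ \ge\ (1-C\ell)\int\frac{vN/n}{v+N/n}|Te|^2d\nu.$$
Sum over a real orthonormal basis. Parseval's identity gives $\sum_e|Te(x,\xi)|^2=1$, so the Bayes risk is at least $(1-C\ell)I_n(v)$.

**Step 4: conclusion.** We may assume $\|\hat f\|\le L_0+1$, since projecting onto that ball cannot increase the risk on the class. By Cauchy–Schwarz, the event $E^c$ contributes at most $C\,\mathbb P(E^c)^{1/2}$ to the average risk. This is smaller than any power of $1/n$. Therefore
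$$\mathcal M_n(L+\eta,b+\eta)\ge R^{2s}I_n(v)-C/K.$$
By Step 1, the same holds for the original $v$. Take the supremum over feasible pairs. ∎

### C.2 Proof of Theorem 2

A *cell* is the product of a grid cube of $U$ and a cube of the frequency grid $R^{3/4}\mathbb Z^d$. Let $\mathcal D$ be the set of cells that meet $\{|\xi|\le RK\}$.

**The estimator.** Split the sample into parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$, with $|\mathcal I_1|=|\mathcal I_3|=\lceil n/K\rceil$.

1. Compute the pilot estimate
$$f_0(y)=\frac{\sum_{i\in\mathcal I_1}Y_i\mathbf 1\{|X_i-y|<\ell\}}{|\mathcal I_1|\int_{\Omega\cap B(y,\ell)}\rho}.$$
2. Estimate $Tf$ by
$$Z(x,\xi)=Tf_0(x,\xi)+\frac1{|\mathcal I_2|}\sum_{j\in\mathcal I_2}\frac{Y_j-f_0(X_j)}{\rho(X_j)}\phi_x(X_j)e^{-i\xi\cdot X_j}.$$
3. Let $V\subset L^2(\Omega)$ be the real span of two families. The first is $\operatorname{Re}T^*(\mathbf 1_DZ)$ for $D\in\mathcal D$. The second is $(1-\chi)\pi$, where $\pi$ is a polynomial of degree less than $s$ restricted to a grid cube of side $1/(RK)$ that meets $\Omega\cap\{\chi<1\}$.
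4. For an orthonormal basis $(e_l)$ of $V$, output
$$\hat f=\sum_l\Big(\frac1{|\mathcal I_3|}\sum_{i\in\mathcal I_3}\frac{Y_ie_l(X_i)}{\rho(X_i)}\Big)e_l.$$

Let $G$ be the union of all cells contained in $\{|\xi|\ge R/K\}$. The main step shows that the local spectrum of any approximate solution is a feasible power allocation.

**Lemma 3.** For each $f\in\mathcal F_n(L,b)$ there are a function $u$ and a function $\zeta$ supported in $G$ with the following properties. First, $\zeta=\mathbf 1_GTf+O(\epsilon_0)$. Second, if $v$ is the average of $|\zeta|^2$ on each cell, then $(u,v)$ is $(L+\eta,b+\eta)$-feasible.

*Proof.* Extend $f$ to $H^s(\mathbb R^d)$, and let $g$ be its Fourier truncation to $|\xi|\le\Lambda$. Then $w=f-g$ is small, and $\|g\|_{C^{k+j}}\le C_j\Lambda^j$ for all $j\ge0$.

*The smooth part is negligible on $G$.* By the chain rule, each $h\in\{g,\nabla^sg,F[g]\}$ satisfies $\|h\|_{C^j}\le C_j\Lambda^{j+s}$. Since $\ell^{-1}\le\Lambda$,
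$$\||\xi|^jTh\|^2=\int_U\|\nabla^j(\phi_xh)\|^2dx\le C_j\Lambda^{2(j+s)}.$$
On $G$ we have $|\xi|\ge K\Lambda$. A sufficiently large fixed $j$ therefore gives
$$\|\mathbf 1_GTh\|\le C_jR^sK^{-j}\le C\epsilon_0.\tag{9}$$

*The decomposition.* Set
$$\zeta=\mathbf 1_GTw,\qquad u=f-T^*\zeta.$$
The first claim follows from (9). Lemma 2(a) gives $\||\xi|^s\zeta\|\le C$, so $T^*\zeta$ is small by Lemma 2(b).

Let $H=T^*\mathbf 1_GT$, so that $0\preceq H\preceq \mathrm{Id}$. For every $h$,
$$\|h-Hh\|^2+\|\mathbf 1_GTh\|^2\le\langle h-Hh,h\rangle+\langle Hh,h\rangle=\|h\|^2.\tag{10}$$

*The smoothness budget.* Let $q$ be the symbol of $\nabla^s$. Lemma 2(a) with (9), followed by Lemma 2(b), gives
$$q\zeta=\mathbf 1_GT\nabla^sf+O(\epsilon_s),\qquad\nabla^su=\nabla^sf-H\nabla^sf+O(\epsilon_s).$$
Also $\|u-f\|_{s-1}\le C/\Lambda\le C\epsilon_s$. Applying (10) to $h=\nabla^sf$ yields
$$\big(\|u\|_s^2+\||\xi|^s\zeta\|^2\big)^{1/2}\le L+C\epsilon_s.\tag{11}$$

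*The bias budget.* Lemma 1 at $f$, with increment $-w$, gives $P_fw=F[f]-F[g]+O(\epsilon_m)$. By Lemma 2(a) and (9),
$$p_f\zeta=\mathbf 1_GTF[f]+O(\epsilon_m).$$
Next apply Lemma 1 at $f$ with increment $-T^*\zeta$, and use Lemma 2(b):
$$F[u]=F[f]-T^*(p_f\zeta)+O(\epsilon_m)=F[f]-HF[f]+O(\epsilon_m).$$
Lemma 1 and (6) also give $p_u\zeta=p_f\zeta+O(\epsilon_m)$. Applying (10) to $h=F[f]$ yields
$$\big(\|F[u]\|^2+\|p_u\zeta\|^2\big)^{1/2}\le bR^{m-s}+C\epsilon_m.\tag{12}$$

*Averaging over cells.* Let $q$ be any symbol of order $j$ as in Lemma 2. On a cell of $G$, the position varies by $O(\ell)$ and the frequency by a fraction $O(KR^{-1/4})$ of its length. Hence $|q|$ varies by at most $CR^{-1/8}|\xi|^j$. Bounding $|q|$ by its supremum on each cell gives
$$\|q\sqrt v\|\le\|q\zeta\|+CR^{-1/8}\||\xi|^j\zeta\|\le\|q\zeta\|+C\epsilon_j.$$
So (11) and (12) hold with $\sqrt v$ in place of $\zeta$, which proves feasibility. ∎

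We now bound the risk of $\hat f$.

**Step 1: the noise in $Z$.** The function $f$ is bounded in $C^{0,1/4}$. The pilot therefore has pointwise bias at most $C\ell^{1/4}$ and variance at most $CK/(n\ell^d)$. Hence $\sup_y\mathbb E(f_0(y)-f(y))^2\le C/K$.

Conditionally on the pilot, $Z$ is unbiased for $Tf$. Consequently,
$$\mathbb E|Z-Tf|^2(x,\xi)\le\frac1{|\mathcal I_2|}\int\frac{\sigma^2+C/K}{\rho}\,\phi_x^2\le\Big(1+\frac CK\Big)\frac{N(x)}n.\tag{13}$$

**Step 2: ideal weights.** Take $(u,v,\zeta)$ from Lemma 3, and let $N_D=\sup_DN$. Define a deterministic weight $\beta$, constant on cells, by
$$\beta=\begin{cases}1&\text{outside }G,\\ v/(v+N_D/n)&\text{on cells }D\in\mathcal D\text{ contained in }G,\\0&\text{on cells not in }\mathcal D.\end{cases}$$
By Lemma 3,
$$\|(1-\beta)Tf\|\le\Big(\int(1-\beta)^2v\,d\nu\Big)^{1/2}+C\epsilon_0.$$

Consider $\int\big((1-\beta)^2v+\beta^2N/n\big)d\nu$. The three regions contribute at most $C(R/K)^d/n$, $(1+C\ell)I_n(v)$ and $C(RK)^{-2s}$, respectively. Combining this with (13) and $I_n(v)\le CR^{-2s}$ gives
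$$\mathbb E\|\beta Z-Tf\|^2\le I_n(v)+CR^{-2s}/K.\tag{14}$$

**Step 3: approximation by $V$.** Write $f=T^*Tf+(1-\chi)f$. The function $\operatorname{Re}T^*(\beta Z)$ lies in $V$ and is within $\|\beta Z-Tf\|$ of the first term. The Bramble–Hilbert inequality, applied on each cube to the extension of $f$, approximates the second term by the second family to within $C(RK)^{-s}$. By (14),
$$\mathbb E\operatorname{dist}(f,V)^2\le I_n(v)+CR^{-2s}/K.$$

**Step 4: learning the weights.** Conditionally on $V$, each coefficient of $\hat f$ is unbiased for $\langle f,e_l\rangle$ and has variance at most $CK/n$. Moreover,
$$\dim V\le C\ell^{-d}(R^{1/4}K)^d+C\ell(RK)^d\le CR^{d-1/4}K^d.$$
Since $d<2s$, we have $K^{d+2}\le R^{1/8}$. The total variance is therefore at most $CR^{-2s}/K$, and
$$R^{2s}\,\mathbb E\|\hat f-f\|^2\le R^{2s}I_n(v)+C/K\le W_n(L+\eta,b+\eta)+\eta.\qquad∎$$

### C.3 Proof of Corollary 1

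We first record a compactness fact.

**Lemma 4.** If $u_n\in\mathcal F_n(L+o(1),O(1))$, then a subsequence converges weakly in $H^s$ to some $u\in\mathcal E_L$. Along it, the coefficients of $p_{u_n}$ converge uniformly to those of $p_u$.

*Proof.* Take a weakly convergent subsequence. By Rellich's theorem it converges in $H^{s-1/4}$, hence in $C^k$ and in $H^m$. The coefficients therefore converge uniformly, and $F[u_n]\to F[u]$ in $L^2$. Since $s>m$, we get $F[u]=0$. Finally, $\|u\|_s\le\liminf\|u_n\|_s\le L$. ∎

**Lower limit.** Let $u\in\mathcal E_L$ with $\|u\|_s<L$. Theorem 1 gives
$$\mathcal M_n(L,b)\ge\Psi_{p_u}\big((L-\eta)^2-\|u\|_s^2,\,(b-\eta)^2\big)-\eta.$$
By Proposition 1(1), $\Psi_{p_u}$ is continuous on $(0,\infty)^2$. Solutions with $\|u\|_s=L$ contribute zero to (2). Hence $\liminf\mathcal M_n\ge\Pi(b)$.

**Upper limit.** By Theorem 2, it suffices to show that $\limsup W_n(L+\eta,b+\eta)\le\Pi(b)$. Along a subsequence attaining the upper limit, take $(u_n,v_n)$ within $o(1)$ of the suprema in Definition 2. Pass to a further subsequence given by Lemma 4, with limit $u$.

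Fix $t>0$ and set $v_n$ to zero on $\{|\xi|<t\}$. This costs at most $Ct^d$. Now $\int|\xi|^{2m}v_n\,d\nu$ is bounded, so
$$\int|p_u|^2v_n\,d\nu\le b^2+o(1),\qquad\int|\xi|^{2s}v_n\,d\nu\le L^2-\|u\|_s^2+o(1).$$
The function $\Psi_{p_u}$ is also continuous at $A=0$, because (1) gives $\Psi_{p_u}(A,B)\le CA^{d/(2s+d)}$. The upper limit is thus at most $\Pi(b)+Ct^d$. Let $t\to0$. ∎

### C.4 Proof of Theorem 3

Put $v_*=N((r/|\xi|)^s-1)_+$. Polar coordinates give
$$\int|\xi|^{2s}v_*\,d\nu=\frac{\omega s\,r^{2s+d}}{(s+d)(2s+d)}=L^2,$$
$$\int|p_0|^2v_*\,d\nu=\omega\bar p^{\,2}\int_0^r(r^st^{-s}-1)\,t^{2m+d-1}dt=(b^{\rm crit})^2.$$
In the second line, the integral over $t$ equals $s\,r^{2m+d}/((2m+d-s)(2m+d))$ when $s<2m+d$ and diverges otherwise. We read $0\cdot\infty$ as $0$.

For $\xi\ne0$, the value $v_*$ is the unique maximizer of the strictly concave function $v\mapsto\psi(v)-(|\xi|/r)^{2s}v$ on $[0,\infty)$. Let $\Delta(v)\ge0$ be the shortfall from this maximum. Whenever $\int|\xi|^{2s}v\,d\nu\le L^2-\|u\|_s^2$, integration gives
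$$\int\psi(v_*)\,d\nu-\int\psi(v)\,d\nu\ \ge\ r^{-2s}\|u\|_s^2+\int\Delta(v)\,d\nu.\tag{15}$$
In particular, $\Pi_\infty=\int\psi(v_*)\,d\nu$ and $\Pi(b)\le\Pi_\infty$.

If $b\ge b^{\rm crit}$, the pair $(0,v_*)$ is admissible in (2), so $\Pi(b)=\Pi_\infty$.

Conversely, suppose $\Pi(b)=\Pi_\infty$, and take a maximizing sequence $(u_j,v_j)$ in (2). By (15), $\|u_j\|_s\to0$ and $\int\Delta(v_j)\,d\nu\to0$. Thus $p_{u_j}\to p_0$ pointwise, and along a subsequence $v_j\to v_*$ almost everywhere. Fatou's lemma gives
$$(b^{\rm crit})^2=\int|p_0|^2v_*\,d\nu\le\liminf_j\int|p_{u_j}|^2v_j\,d\nu\le b^2.$$
The theorem now follows from (3). ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 2

Both exponents $\theta_\pm$ are smaller than $2$. So, uniformly in the stated range, $\eta=o(b)$ and $\eta=o(b^{\theta_\pm})$. Define
$$\kappa=b^{\theta_-/2},\qquad t=\kappa^{-1/s},\qquad\tau=b/\kappa.$$
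Then $\tau\le1\le t$ and
$$t^{d-1}\tau^{1/m}=t^{-2s}=b^2\tau^{-2}=b^{\theta_-}.\tag{16}$$

**Upper bounds.** By Lemma 4 and nondegeneracy, $\max_{|e|=1}|p_u(x,e)|\ge c$ for all $x\in\overline\Omega$, all $u\in\mathcal F_n(L+\eta,2)$ and all large $n$. Fix $u$, $x$ and a maximizing direction $e$.

On a line parallel to $e$, the symbol is a polynomial of degree $m$ with leading coefficient $p_u(x,e)$. Any point of that line where $|p_u|\le\tau$ lies within $(\tau/c)^{1/m}$ of one of its $m$ complex roots. Hence
$$\nu\{|\xi|\le t,\ |p_u|\le\tau\}\le Ct^{d-1}\tau^{1/m}.$$
Now (1), (16) and Theorem 2 give the upper bound in (5).

In case 1, Lemma 4 gives $|p_u|\ge c|\xi|^m$ uniformly. Apply (1) with no frequency cutoff and symbol cutoff $b^{2m/(2m+d)}$. This gives $Cb^{\theta_+}$.

**Lower bounds.** Fix an exact solution with $\|u\|_s<L$. For a sufficiently small constant $c$, the allocation
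$$v=c\,\mathbf 1\{|\xi|\le b^{2/(2m+d)}\}$$
meets the budgets $A=(L^2-\|u\|_s^2)/2$ and $B=b^2/4$. Its value is at least $c'b^{\theta_+}$. Theorem 1, applied at $(L-\eta,b-\eta)$, gives the lower bound in (5).

In case 2, use instead
$$v=c\,\mathbf 1\{|\xi_1|\le\tau^{1/m},\ |\xi_j|\le t\text{ for }j\ge2\}.$$
By (16), it meets the same budgets and has value at least $c'b^{\theta_-}$.

The claim about sequences $b_n$ follows from (5) and the monotonicity of $\mathcal M_n$ in $b$. ∎

### D.2 Proof of Proposition 3

Under the hypotheses, the supremum defining $W_n$ is attained at $u=0$. Thus $W_n(L,b)=\Psi_{p_0}(L^2,b^2)$ for all $L$ and $b$.

By Proposition 1(1), changing $L$ and $b$ by $\eta$ changes this value by a factor $1+O(\eta/L+\eta/b)=1+o(1)$. The first allocation used in D.1 does not require nondegeneracy, and it gives $\Psi_{p_0}(L^2,b^2)\ge c\min\{b,1\}^{\theta_+}$. The additive term $\eta$ is therefore negligible, uniformly over $b\ge n^{-\gamma/2}$. Theorems 1 and 2 complete the proof. ∎
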